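\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bs}{\beta^\star}
\newcommand{\rev}{\tau^{\mathrm{rev}}}

\title{Optimal Tests with Unbounded Payoffs:\\ Priors Fail, and Betting Costs a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When payoffs are bounded, averaging fixed bets over a Robbins-type prior gives the best possible expected rejection time, uniformly over alternatives. We ask what remains of this result when the observations are arbitrary i.i.d.\ e-values. We make no moment assumptions, and we compare each test with the time that the Kelly bettor needs to reach a given wealth. The best worst-case ratio then depends on the kind of test. It is infinite for every prior, exactly 2 for general betting strategies, and 1 for unrestricted tests. The optimal test puts a Robbins-type prior on the \emph{number} of bets instead of their size, and it is valid because its statistic is a supermartingale in reverse time. It also shows that a small oracle bet need not make adaptation costly: the iterated-logarithm cost is governed by the larger of the oracle's stake and its gain per unit staked. Finally, every test for i.i.d.\ e-values can be replaced by a betting test that is asymptotically at most twice as slow at every alternative, after a polylogarithmic increase in the error probability. This factor cannot be improved.
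\end{abstract}

\section{Introduction}
\label{sec:intro}

Many sequential tests receive their evidence as a stream of e-values $X_1,X_2,\ldots$, that is, nonnegative random variables with mean at most 1 under the null. Likelihood ratios and importance weights are typical examples, and often no useful upper bound on them is known. Staking a fraction $\beta\in[0,1]$ of the current wealth on each one gives
\[
W_n(\beta):=\prod_{i=1}^n(1-\beta+\beta X_i)\,.
\]
The best fraction $\bs_Q$ depends on the unknown alternative $Q$. The usual remedy is to average $W_n(\beta)$ over a prior, and to reject when the average reaches $1/\alpha$.

For bounded i.i.d.\ observations, \citet{Orabona26} shows that this remedy is optimal. With a Robbins-type prior, the expected rejection time is asymptotic to
\begin{equation}
\label{eq:bounded}
\frac{\ln(1/\alpha)+\LL(\bs_Q)}{\ell^\star_Q},\qquad \LL(x):=\ln\max\{1,\ln(1/x)\},
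\end{equation}
uniformly in $Q$ as $\alpha\to0$, where $\ell^\star_Q$ is the optimal growth rate. Moreover, no valid test does better over ranges of small oracle bets. Thus the size of the oracle bet sets the cost of adaptation, and there is nothing to gain from going beyond priors. Our question is \emph{whether these two conclusions are properties of testing by betting or only of bounded payoffs}.

A rare event shows what can change. Suppose that $X_i$ is zero except for a jackpot of size $\Gamma/p$, which has probability $p$. If $\Gamma$ is large, a bettor who knows $p$ stakes about $p$ and rejects at the first jackpot. A prior has to spread its mass over all possible scales of $p$, and we will see that the number of jackpots it needs diverges as $p\to0$. An adaptive bettor can learn the scale from the first jackpot and win on the second. Yet the first jackpot alone is enough. The rule ``reject when $X_n\geq n/\alpha$'' is valid for identically distributed e-values, because $\sum_n\Pr\{X\geq n/\alpha\}\leq\alpha\E[X]$.

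We prove that this example describes the worst case over all alternatives. Overshoot makes the growth rate a poor measure of time, so we work with $U_Q(x)$, the expected time for the log wealth of the oracle bet to reach $x$. First, we show that \eqref{eq:bounded} extends to every alternative in the form $U_Q(\ln(1/\alpha)+\LL(\bs_Q))$ (Theorem~\ref{thm:prior}). Then, we give a test whose adaptation cost depends on the \emph{yield} $\rho_Q$, the oracle's gain per unit staked, in place of $\bs_Q$ (Theorem~\ref{thm:reverse}). In the example, $\bs_Q$ vanishes with $p$ and $\rho_Q$ does not. The two tests together attain the benchmark
\begin{equation}
\label{eq:benchmark}
U_Q(H_\alpha(Q)),\qquad H_\alpha(Q):=\ln\frac1\alpha+\LL\bigl(\max\{\bs_Q,\rho_Q\}\bigr),
\end{equation}
and its adaptation term is unavoidable (Theorem~\ref{thm:minimax}).

Next, we compare betting with unrestricted testing. Any test can be simulated by a betting test at twice the expected time (Theorem~\ref{thm:simulation}), and the factor 2 is sharp (Theorem~\ref{thm:jackpots}). Hence, the best ratio to \eqref{eq:benchmark} is $\infty$ for priors, $2$ for betting strategies, and $1$ for all tests (Corollary~\ref{cor:main}). For bounded payoffs, all three numbers equal 1. Section~\ref{sec:cs} inverts the new test to obtain a lower confidence sequence for a nonnegative mean.

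\section{Related work}
\label{sec:related}

The validity of betting tests comes from \citet{Ville39}, the oracle bet from \citet{Kelly56} and \citet{Breiman61}, and averaging over fixed bets from \citet{Cover91}. The priors considered here go back to \citet{Robbins70}, and \citet{OrabonaJ24} adapted them to portfolios. We use their concavity argument to lower bound an integral of the wealth. The null projection associated with the oracle bet is a special case of the theory of \citet{LarssonRR25}.

\paragraph{Expected-time optimality.}
The closest work is \citet{Orabona26}, from which we take the decay index of a prior and the worst-case notion of efficiency. \citet{WaudbySJ25} allow unbounded e-values, and they prove the limit $\ln(1/\alpha)/\ell^\star_Q$ for portfolio tests under a moment condition. \citet{AgrawalRR26} give general bounds at a fixed alternative, and bounds up to constants near the null. The iterated-logarithm cost is due to \citet{Farrell64} and \citet{RobbinsS74}. Our proof of its necessity follows the familiar argument with disjoint time windows, as in \citet{ChenLQ17}. \citet{ClericoWAR26} study time-sensitive betting against a known alternative.

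\paragraph{Symmetric means and reverse martingales.}
\citet{VovkW21} use elementary symmetric means to merge a fixed number of independent e-values. At a fixed sample size, \citet{MingRSWW26} show that Markov's inequality survives maximizing these means over their order, or the wealth over $\beta$. The reverse martingale property of U-statistics is classical \citep{Berk66}. \citet{ManoleR23} build confidence sequences from reverse submartingales, and the first-order term of our statistic gives the exchangeable Markov inequality of \citet{RamdasM26}. To our knowledge, a mixture over all orders with weights that do not depend on time has not been analyzed as a sequential test. For bounded observations with a given conditional mean, \citet{Clerico25} shows that betting is the only admissible method. Our factor of 2 measures what is lost by insisting on betting for unbounded i.i.d.\ observations.

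\section{Setting}
\label{sec:setting}

Let $X_1,X_2,\ldots$ be i.i.d.\ on $[0,\infty)$, and write $Y_i:=X_i-1$. The null and alternative classes are
\[
\cP_0:=\{P:\E_P[X]\leq1\},\qquad\cQ:=\{Q:1<\E_Q[X]\leq\infty\}\,.
\]
A \emph{test} is a stopping time $\tau\in\{1,2,\ldots,\infty\}$ of the natural filtration. It has \emph{level} $\alpha$ if $\Pr_P\{\tau<\infty\}\leq\alpha$ for all $P\in\cP_0$. Throughout,
\[
A:=\ln(1/\alpha),\qquad g_n(\beta):=\ln W_n(\beta)\,.
\]
The function $g_n$ is concave and $g_n(0)=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\paragraph{Betting tests and portfolio tests.}
A \emph{betting test} chooses $\beta_n\in[0,1]$ from $X_1,\ldots,X_{n-1}$, and it rejects when $\prod_{i\leq n}(1+\beta_iY_i)\geq1/\alpha$. By Ville's inequality, its error probability is at most $\alpha$ whenever the conditional means are at most 1. A \emph{portfolio test} is the special case
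\[
\tau^F_\alpha:=\inf\{n\geq1:W^F_n\geq1/\alpha\},\qquad W_n^F:=\int_0^1W_n(\beta)\,\mathrm dF(\beta),
\]
where $F$ is a probability measure on $[0,1]$.

\paragraph{The log-optimal bettor.}
Fix $Q\in\cQ$. On $(0,1)$, the function $D(\beta):=\E_Q[Y/(1+\beta Y)]$ is finite, continuous, strictly decreasing, and positive near zero. Let $\bs=\bs_Q$ be its zero, or 1 if there is none, and put $R:=1+\bs Y$. Since $\E_Q[1/(1+\beta Y)]=1-\beta D(\beta)$, Fatou's lemma gives $\E_Q[1/R]\leq1$, with equality if $\bs<1$. In both cases $\E_Q[X/R]=1$. Therefore,
\begin{equation}
\label{eq:numeraire}
W_n(\beta)/W_n(\bs)\quad\text{is a nonnegative $Q$-supermartingale for every }\beta\in[0,1]\,.
\end{equation}
Also, $\mathrm dP^\star:=\mathrm dQ/R+(1-\E_Q[1/R])\,\mathrm d\delta_0$ defines a law in $\cP_0$ with $\mathrm dQ/\mathrm dP^\star=R$. For $x>0$, define
\[
G_n:=g_n(\bs),\qquad\sigma(x):=\inf\{n:G_n\geq x\},\qquad U_Q(x):=\E_Q[\sigma(x)]\,.
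\]

\paragraph{Stake and yield.}
The growth rate $\ell^\star_Q:=\E_Q[\ln R]$ can be dominated by events too rare to be seen before rejection, and it can be infinite. We use the squared Hellinger distance between $Q$ and $P^\star$ instead, and we define the \emph{yield} as its ratio to the stake:
\[
h_Q:=1-\E_Q[R^{-1/2}]=\tfrac12\E_{P^\star}[(\sqrt R-1)^2],\qquad\rho_Q:=h_Q/\bs_Q\,.
\]
Since $h_Q=1-\E_{P^\star}[\sqrt R]$ and $R\geq1-\bs$, we have $0<\rho_Q\leq1$. Lemma~\ref{lem:kelly} shows that $U_Q(1)$ is of order $1/h_Q$. So $1/\rho_Q$ is, up to constants, the sum of the fractions that the oracle stakes before its wealth grows by a factor $e$.

If $X\leq M$ for a fixed $M$, Wald's identity gives $x\leq\ell^\star_QU_Q(x)\leq x+\ln M$. Moreover, $|\sqrt R-1|\leq|R-1|\leq M\bs$ gives $\rho_Q\leq M^2\bs_Q/2$. Hence, on bounded laws, \eqref{eq:benchmark} is uniformly asymptotic to \eqref{eq:bounded}.

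\section{Main results}
\label{sec:main}

Appendix~\ref{app:proofs} contains the full proofs for this section.

\subsection{Uniform expected rejection times}

The function $U_Q$ is the right unit of comparison. The test $\sigma(A)$ has level $\alpha$, and no test is much faster, even if it knows $Q$.

\begin{proposition}
\label{prop:oracle}
For every level-$\alpha$ test $\tau$, every $Q\in\cQ$, and every $0\leq u\leq A-1$,
\[
\E_Q[\tau]\geq(1-4e^{-u/2})\,U_Q(A-u)\,.
\]
\end{proposition}

We start with priors. The next definition is the one-sided version of \citet[Definition~1]{Orabona26}.

\begin{definition}[Decay index]
A prior $F$ has \emph{index} $a\in[1,\infty)$ if it has a density $f$ that is bounded away from zero on compact subsets of $(0,1)$, and $\ln(1/(\beta f(\beta)))/\ln\ln(1/\beta)\to a$ as $\beta\downarrow0$.
\end{definition}

\begin{theorem}
\label{thm:prior}
Let $F$ have index $a$, and put $H^F:=A+a\LL(\bs_Q)$. For every $\epsilon\in(0,1)$ there is $\alpha_0>0$ such that, for all $\alpha\leq\alpha_0$ and all $Q\in\cQ$,
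\[
(1-\epsilon)\,U_Q\bigl((1-\epsilon)H^F\bigr)\leq\E_Q[\tau^F_\alpha]\leq U_Q\bigl((1+\epsilon)H^F\bigr)\,.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The upper bound holds on every path, by concavity. For the lower bound, we split the prior into three parts. Bets far above $\bs$ are losing by the time any valid test can reject. Bets far below $\bs$ gain at most a constant factor before the oracle reaches its target. The remaining bets have small prior mass, and \eqref{eq:numeraire} controls their wealth.
\end{proof}

So a portfolio always pays for a small stake, even when the alternative is a rare event with a large effect. We now remove this cost.

\subsection{A prior on the number of bets}

Consider the elementary symmetric means
\[
S_{n,k}:=\binom nk^{-1}\sum_{i_1<\cdots<i_k\leq n}X_{i_1}\cdots X_{i_k},\qquad S_{n,0}:=1\,.
\]
Thus, $S_{n,k}$ is the average wealth from staking everything on $k$ of the first $n$ rounds. Expanding the product gives
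\begin{equation}
\label{eq:binomial}
W_n(\beta)=\sum_{k=0}^n\binom nk\beta^k(1-\beta)^{n-k}S_{n,k}\,.
\end{equation}
A portfolio is therefore a mixture of the $S_{n,k}$ whose weights move to larger $k$ as $n$ grows. We keep the weights fixed. For $v\geq0$, let
\[
\Phi(v):=\ln\ln(v+e)+2\ln\bigl(1+\ln\ln(v+e)\bigr),\qquad\pi(v):=\frac{e^{-\Phi(v)}}{v+e}\,.
\]
The function $\pi$ is a decreasing probability density on $[0,\infty)$. Define
\[
M_n:=\sum_{k=0}^n\pi(k+1)S_{n,k},\qquad\rev_\alpha:=\inf\{n\geq1:M_n\geq1/\alpha\}\,.
\]

\begin{theorem}
\label{thm:reverse}
The test $\rev_\alpha$ has level $\alpha$. On every sequence, for every $n$ and $\beta$ with $g_n(\beta)\geq2$,
\begin{equation}
\label{eq:pathwise}
\ln M_n\geq g_n(\beta)-\ln g_n(\beta)-\Phi(n\beta)-C\,.
\end{equation}
Moreover, for every $\alpha\leq e^{-2}$ and $Q\in\cQ$, with $H:=A+\LL(\rho_Q)$,
\begin{equation}
\label{eq:reverse-time}
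\E_Q[\rev_\alpha]\leq(1+1/H)\,U_Q(H+C\ln H)\,.
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Each $S_{n,k}$ is a martingale in reverse time. Going backward only removes terms from $M_n$, so $M_n$ is a nonnegative supermartingale in reverse time, and Ville's inequality applies. By \eqref{eq:binomial}, $M_n$ dominates a constant multiple of the portfolio with the moving density $n\pi(n\beta)$. Localizing this density gives \eqref{eq:pathwise}. The penalty depends only on the total stake $n\beta$, and at the oracle's rejection time this is at most of order $H/\rho_Q$.
\end{proof}

To obtain the smaller of the two adaptation costs, fix a prior $F$ with index 1, such as the law of $1/(1+V)$ with $V\sim\pi$, and set
\begin{equation}
\label{eq:combined}
\tau^\circ_\alpha:=\min\{\rev_{\alpha/2},\tau^F_{\alpha/2}\}\,.
\end{equation}
The cost that remains is necessary, however rare the events are. For $\Gamma>1$ and $0<p<1$, let $Q_{p,\Gamma}$ be the law that equals $\Gamma/p$ with probability $p$ and zero otherwise.

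\begin{theorem}
\label{thm:minimax}
For every $\epsilon\in(0,1)$ there is $\alpha_0>0$ with the following property. For all $\alpha\leq\alpha_0$, $M\geq2$, $r\geq1$, and every level-$\alpha$ test $\tau$, there is $\delta\in[e^{-2r},e^{-r}]$ such that the law $Q:=Q_{(1+\delta)/M,\,1+\delta}$ on $\{0,M\}$ satisfies
\[
\E_Q[\tau]\geq(1-\epsilon)\,U_Q\bigl((1-\epsilon)H_\alpha(Q)\bigr)\,.
\]
\end{theorem}

For these laws, $\bs_Q=\delta/(M-1)$ and $\delta/24\leq\rho_Q\leq\delta$. So the necessary cost is $\LL(\delta)$, which depends only on the relative size of the effect. A portfolio with index 1 pays $\LL(\delta/M)$.

\subsection{The cost of betting}

The validity of $\rev_\alpha$ uses the fact that the observations are identically distributed. Betting tests do not need this assumption. The next two theorems determine the price of that robustness.

\begin{theorem}
\label{thm:simulation}
Let $A\geq C$, and let $T$ be any test of level $1/A$. There is a betting test $\tau$ of level $\alpha$ such that, for all $Q\in\cQ$,
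\begin{equation}
\label{eq:simulation}
\E_Q[\tau]\leq\bigl(1+C/\sqrt A\bigr)\bigl(\E_Q[T]+U_Q(A+5\ln A)\bigr)\,.
\end{equation}
In particular, if $T$ has level $\alpha/A^6$, then $\E_Q[\tau]\leq(2+C/\sqrt A)\,\E_Q[T]$ for all $Q\in\cQ$.
\end{theorem}
\begin{proof}[Proof sketch]
The bettor runs $T$ without staking anything. When a valid test rejects, the data seen so far locate $\bs$ within a factor $4A^3$ with high probability. The bettor then invests in a uniform prior on this scale. Some money is kept in reserve and $T$ is restarted, in case the estimate was wrong.
\end{proof}

\begin{theorem}
\label{thm:jackpots}
Fix $\alpha\leq1/8$ and $\Gamma>1$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For every probability measure $F$ on $[0,1]$, $\lim_{p\downarrow0}p\,\E_{Q_{p,\Gamma}}[\tau^F_\alpha]=\infty$.
\item Suppose that $\Pr\{\tau<\infty\}\leq\alpha$ whenever the $X_i$ are independent with means at most 1, as holds for every betting test. Then $\limsup_{p\downarrow0}p\,\E_{Q_{p,\Gamma}}[\tau]\geq2$.
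\item If $p\leq1/2$ and $\Gamma>\max\{3^8,e^{2x}\}$, then $Q=Q_{p,\Gamma}$ has $\LL(\rho_Q)=0$ and $p\,U_Q(x)\leq1/(1-3\Gamma^{-1/8})$.
\end{enumerate}
\end{theorem}

By (iii) and \eqref{eq:reverse-time}, the test $\rev_{\alpha'}$ uses about one jackpot when $\alpha'$ is small and $\Gamma$ is large enough. By (ii), the factor 2 in Theorem~\ref{thm:simulation} is therefore sharp, however small the level of $T$ is required to be.

The loss comes from overshoot. Take $T=\rev_{1/A}$ in \eqref{eq:simulation}, and ignore the logarithmic terms. The bettor's time is then at most $U_Q(\LL(\rho_Q))+U_Q(A)$, while the reverse test needs $U_Q(\LL(\rho_Q)+A)$. These agree when $U_Q$ is nearly linear. They differ when one observation carries enough evidence to pay both costs.

\subsection{Worst-case efficiency}

\begin{definition}[Efficiency]
For a family $\tau=(\tau_\alpha)$ of level-$\alpha$ tests, let
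\[
\eff(\tau):=\lim_{\epsilon\downarrow0}\ \limsup_{\alpha\downarrow0}\ \sup_{Q\in\cQ}\ \frac{\E_Q[\tau_\alpha]}{U_Q((1+\epsilon)H_\alpha(Q))}\,.
\]
\end{definition}

The factor $1+\epsilon$ is there because $U_Q$ can resemble a step function: a jackpot may just clear one threshold and just miss a slightly higher one. On laws supported in a fixed interval this factor has no effect, and we recover the one-sided efficiency of \citet{Orabona26}.

\begin{corollary}
\label{cor:main}
The smallest efficiency is
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $1$ among all tests, and it is attained by \eqref{eq:combined};
\item $2$ among betting tests, and also among all tests that are valid for independent e-values;
\item $\infty$ among portfolio tests, even if the prior may depend on $\alpha$.
\end{enumerate}
\end{corollary}

\subsection{Comparison with earlier expected-time bounds}

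On bounded laws, Theorem~\ref{thm:prior} gives the expected-time formula of \citet[Corollary~8]{Orabona26}. The constants there depend on the range of the observations, whereas ours do not. The uniform results of \citet{WaudbySJ25} cover unbounded e-values, but they need moment bounds on the log returns and a growth rate bounded away from zero. They do not apply to the laws $Q_{p,\Gamma}$ as $p\to0$. The gaps in Corollary~\ref{cor:main} are also invisible in the fixed-alternative limit of \citet{AgrawalRR26}. At a fixed $Q$ with $\ell^\star_Q<\infty$, all three classes attain $\ln(1/\alpha)/\ell^\star_Q$.

\section{Confidence sequences by inverting the test}
\label{sec:cs}

Let the $X_i$ be i.i.d.\ and nonnegative with unknown mean $\mu$. Dividing the data by $m$ divides $S_{n,k}$ by $m^k$. Hence, inverting $\rev_\alpha$ amounts to finding the root of a polynomial:
\[
L_n:=\sup\Bigl\{m>0:\sum_{k=0}^n\pi(k+1)S_{n,k}\,m^{-k}\geq1/\alpha\Bigr\},\qquad\sup\varnothing:=0\,.
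\]
The recursion $nS_{n,k}=(n-k)S_{n-1,k}+kX_nS_{n-1,k-1}$ updates the coefficients in $O(n)$ operations, for all candidate means at once.

\begin{corollary}
\label{cor:cs}
We have $\Pr\{L_n\leq\mu\text{ for all }n\}\geq1-\alpha$. Suppose that $X$ takes one unknown positive value with probability $p\leq1/2$ and is zero otherwise. For $\delta\in(0,1)$, let $N$ count the nonzero observations until $L_n\geq\mu/(1+\delta)$. Then, as $\alpha\downarrow0$, uniformly in $p$ and $\delta$,
\[
\E[N]\leq(1+o(1))\,\frac{\ln(1/\alpha)+\LL(\delta)}{\ln(1+\delta)-\delta/(1+\delta)}\,.
\]
For the bound obtained in the same way from any portfolio test, $\E[N]\to\infty$ as $p\downarrow0$, for each fixed $\alpha\leq1/8$ and $\delta$.
\end{corollary}

The proof is in Appendix~\ref{app:cs}.

\section{Conclusion}
\label{sec:conclusion}

The expected-time formula for portfolio tests does not need bounded payoffs, once it is written in terms of the oracle's passage time. The optimality of portfolios does. For general i.i.d.\ e-values, an optimal test also needs a prior on the number of bets, and the best betting strategy loses exactly a factor of 2 in the worst case.

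Our comparisons allow a lower-order change in the threshold, and we have not optimized the logarithmic remainders. The best ratios with no change in the threshold remain open.

\appendix

\section{Proofs of Section~\ref{sec:main}}
\label{app:proofs}

We drop the subscript $Q$ from $U$, $h$, and $\rho$, and we write $R_i:=1+\bs Y_i$. The first lemma collects the properties of the oracle that we need.

\begin{lemma}
\label{lem:kelly}
Let $Q\in\cQ$, and let $\tau$ be a test.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $U$ is nondecreasing and subadditive, and $U(x)\leq(x+2)/(2h)$.
\item If $\tau$ has level $\gamma$, then $\Pr_Q\{\tau\leq t\}\leq\gamma+\sqrt{2th}$ for all $t\geq0$. Consequently, $U(1)\geq1/(24h)$.
\item For every set $I$ of finite times, $\Pr_Q\{\tau\in I,\ \tau<\sigma(x)\}\leq e^x\,\Pr_{P^\star}\{\tau\in I\}$.
\item For $x\geq1$, $\E_Q[\tau]\geq\bigl(1-4\sqrt{\Pr_Q\{\tau<\sigma(x)\}}\bigr)U(x)$.
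\end{enumerate}
\end{lemma}
\begin{proof}
(i) Monotonicity is clear, and subadditivity follows by restarting the random walk $G$ at $\sigma(x)$. The variables $\zeta_i:=2(1-R_i^{-1/2})$ have mean $2h$ and satisfy $\zeta_i\leq\min\{\ln R_i,2\}$. For $1\leq n\leq\sigma(x)$, this gives $\sum_{i\leq n}\zeta_i\leq G_{n-1}+2\leq x+2$. Apply Wald's identity at $\sigma(x)\wedge N$ and let $N\to\infty$.

(ii) The Hellinger affinity of $n$ observations from $Q$ and from $P^\star$ is $(1-h)^n\geq1-nh$. Their total variation distance is therefore at most $\sqrt{2nh}$, which gives the first claim. Applying it to the level-$1/e$ test $\sigma(1)$ gives
\[
U(1)\geq\int_0^\infty\bigl(1-e^{-1}-\sqrt{2th}\bigr)_+\mathrm dt=\frac{(1-e^{-1})^3}{6h}\geq\frac1{24h}\,.
\]

(iii) On $\{\tau=n<\sigma(x)\}$, the likelihood ratio $e^{G_n}$ is below $e^x$. Sum over $n\in I$.

(iv) Let $B:=-\inf_{n\geq0}G_n$. By \eqref{eq:numeraire} with $\beta=0$ and Ville's inequality,
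\begin{equation}
\label{eq:drawdown}
\Pr_Q\{B>u\}\leq e^{-u}\qquad(u\geq0),
\end{equation}
so $\E_Q[(2+B)^2]\leq10$. On $\{\tau<\sigma(x)\}$, the conditional mean of $\sigma(x)-\tau$ given the past is $U(x-G_\tau)$. This is at most $U((1+B)x)\leq(2+B)U(x)$, by (i). The Cauchy--Schwarz inequality now gives $\E_Q[(\sigma(x)-\tau)_+]\leq U(x)\sqrt{10\,\Pr_Q\{\tau<\sigma(x)\}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Part (iii) gives $\Pr_Q\{\tau<\sigma(A-u)\}\leq e^{-u}$. Apply part (iv).
\end{proof}

The second lemma shows that, when any valid test rejects, the data already rule out bets far above the oracle bet.

\begin{lemma}
\label{lem:large}
Let $\tau$ have level $\gamma$, let $y\geq1$, and suppose that $(1+y^2)\bs\leq1$. Outside an event of $Q$-probability at most $\gamma+\sqrt{2/y}+2e^{-y/6}$, either $\tau=\infty$ or
\begin{equation}
\label{eq:slope}
g_\tau(\beta')\leq g_\tau(\beta)-\frac{\beta'-\beta}{y^2\bs}
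\qquad\text{whenever }\bs\leq\beta<\beta'\leq1\text{ and }\beta'\geq(1+y^2)\bs\,.
\end{equation}
\end{lemma}
\begin{proof}
Put $\xi:=1-1/R$. Since $\bs\leq1/2$, we have $|\xi|\leq1$ and $\E_Q[\xi]=0$. Define
\[
J_n:=g_n((1+y^2)\bs)-G_n=\sum_{i=1}^n\ln(1+y^2\xi_i),\qquad
\psi(z):=1+\frac z2-\sqrt{1+z}=\frac{z^2}{2(1+\sqrt{1+z})^2}\,.
\]
The function $\psi$ is convex with $\psi(0)=0$, so $\psi(y^2\xi)\geq y^2\psi(\xi)$. Also, $\psi(z)\geq\psi(-z)/6$ for $|z|\leq1$, and $\E_Q[\psi(-\xi)]=h$. Hence,
\[
\E_Q\bigl[\sqrt{1+y^2\xi}\bigr]=1-\E_Q[\psi(y^2\xi)]\leq1-y^2h/6\,.
\]
Thus, $\exp(J_n/2+ny^2h/6)$ is a nonnegative supermartingale. By Ville's inequality, the probability that $J_n>-1$ for some $n\geq1/(yh)$ is at most $e^{1/2-y/6}$. By Lemma~\ref{lem:kelly}(ii), $\Pr_Q\{\tau\leq1/(yh)\}\leq\gamma+\sqrt{2/y}$. Outside these two events, $J_\tau\leq-1$ if $\tau<\infty$. The chord of $g_\tau$ over $[\bs,(1+y^2)\bs]$ then has slope at most $-1/(y^2\bs)$. By concavity, moving either endpoint to the right cannot increase this slope.
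\end{proof}

Finally, concavity gives $g_n(t\beta)\geq tg_n(\beta)$ for $0\leq t\leq1$. Integrating this, as in \citet{OrabonaJ24}, we obtain
\begin{equation}
\label{eq:local}
\int_{\beta/2}^\beta W_n(b)\,\mathrm db\geq\beta\,\frac{e^x-e^{x/2}}x\geq\frac{\beta e^x}{3x}\qquad\text{whenever }g_n(\beta)\geq x\geq1\,.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:prior}}

\paragraph{Upper bound.}
Fix $\eta\in(0,1/2)$ and let $I:=[(1-2\eta)\bs,(1-\eta)\bs]$. For small $\bs$, we have $\beta f(\beta)\geq(\ln(1/\beta))^{-a-\eta}$ on $I$. For the other values of $\bs$, the interval $I$ lies in a fixed compact subset of $(0,1)$ and its length is bounded below. So, as in \citet[Lemma~20]{Orabona26}, $\ln(1/F(I))\leq(a+\eta)\LL(\bs)+C_{F,\eta}$. Whenever $G_n\geq0$, concavity gives
\[
\ln W_n^F\geq(1-2\eta)G_n-(a+\eta)\LL(\bs)-C_{F,\eta}\,.
\]
Choose $\eta$ with $(1-2\eta)(1+\epsilon)\geq1+\eta$, and take $A\geq C_{F,\eta}/\eta$. Since $a\geq1$, the right side is at least $A$ when $G_n\geq(1+\epsilon)H^F$. Hence, $\tau^F_\alpha\leq\sigma((1+\epsilon)H^F)$.

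\paragraph{Lower bound.}
Write $\tau:=\tau^F_\alpha$, $y:=(1-\epsilon)H^F$, and $\Lambda:=\LL(\bs)$. By Lemma~\ref{lem:kelly}(iv), it suffices to show that $\Pr_Q\{\tau<\sigma(y)\}\to0$ uniformly in $Q$ as $\alpha\to0$. If $a\Lambda\leq\epsilon A$, then $y\leq(1-\epsilon^2)A$, and Lemma~\ref{lem:kelly}(iii) bounds this probability by $\alpha^{\epsilon^2}$.

Suppose now that $a\Lambda>\epsilon A$. Then $\Lambda$ and $y$ tend to infinity uniformly, $y\leq a(1+1/\epsilon)\Lambda$, and $\bs=\exp(-e^\Lambda)$. Put $K:=e^{3y}$. For small $\alpha$, we have $K\geq1+y^3$ and $K\bs\leq\exp(-e^\Lambda/2)$. We bound three parts of $W_\tau^F$ on the event $\{\tau<\sigma(y)\}$.

\emph{Large bets.} Outside the exceptional event of Lemma~\ref{lem:large}, every $\beta\geq K\bs$ satisfies $g_\tau(\beta)\leq y-(K-1)/y^2\leq0$.

\emph{Small bets.} Since $\E_Q[(1-R^{-1/2})^2]\leq2h$, Wald's identity and Lemma~\ref{lem:kelly}(i) show that $\sum_{i\leq\sigma(y)}(1-R_i^{-1/2})^2$ has mean at most $y+2$. This sum is thus at most $y(y+2)$, except with probability $1/y$. By \eqref{eq:drawdown}, except with probability $e^{-y}$, we also have $R_i\leq e^{2y}$ for all $i<\sigma(y)$. Now use
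\[
R-1=2(1-R^{-1/2})+(R+2\sqrt R)(1-R^{-1/2})^2\leq\ln R+(R+2\sqrt R)(1-R^{-1/2})^2\,.
\]
For large $y$, it gives $\sum_{i\leq\tau}(R_i-1)\leq y+3e^{2y}y(y+2)\leq K$. Hence, $g_\tau(\beta)\leq(\beta/\bs)\sum_{i\leq\tau}(R_i-1)\leq1$ for every $\beta\leq\bs/K$.

\emph{Intermediate bets.} Let $I:=[\bs/K,K\bs]$ and $a':=(1-\epsilon/2)a$. For small $\alpha$, we have $\beta f(\beta)\leq(e^\Lambda/2)^{-a'}$ on $I$, so $F(I)\leq6y2^{a}e^{-a'\Lambda}$. By \eqref{eq:numeraire}, $e^{-G_n}\int_IW_n\,\mathrm dF$ is a nonnegative supermartingale starting from $F(I)$. Except with probability $1/y$, it never exceeds $yF(I)$, and then
\[
\int_IW_\tau\,\mathrm dF\leq yF(I)e^y\leq6\cdot2^ay^2e^{-\epsilon a\Lambda/2}e^{(1-\epsilon)A}\leq e^A/2
\]
for small $\alpha$.

Outside the exceptional events, $\tau<\sigma(y)$ would imply $W_\tau^F\leq e+e^A/2<1/\alpha$, which contradicts the definition of $\tau$. The probabilities of these events tend to zero uniformly in $Q$.\qed

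\subsection{Proof of Theorem~\ref{thm:reverse}}

\paragraph{Validity.}
Fix $P\in\cP_0$. Let $\mathcal E_n$ be the $\sigma$-field generated by the unordered sample $X_1,\ldots,X_n$ and by $X_{n+1},X_{n+2},\ldots$. These $\sigma$-fields decrease with $n$. Exchangeability gives $S_{n,k}=\E_P[X_1\cdots X_k\mid\mathcal E_n]$ for $k\leq n$. Hence,
\[
\E_P[M_n\mid\mathcal E_{n+1}]=\sum_{k=0}^n\pi(k+1)S_{n+1,k}\leq M_{n+1}\,.
\]
So $M_N,M_{N-1},\ldots,M_1$ is a nonnegative supermartingale. Its first term has mean at most $\sum_{k\geq0}\pi(k+1)\leq1$. Ville's inequality gives $\Pr_P\{\max_{n\leq N}M_n\geq1/\alpha\}\leq\alpha$, and we let $N\to\infty$.

\paragraph{The pathwise bound.}
We first show that, for $0\leq k\leq n$,
\begin{equation}
\label{eq:weights}
\int_0^1\binom nkb^k(1-b)^{n-k}\,n\pi(nb)\,\mathrm db\leq C\pi(k+1)\,.
\end{equation}
The left side is $\frac n{n+1}\E[\pi(nV)]$, where $V\sim\mathrm{Beta}(k+1,n-k+1)$. For $k\leq3$, it is at most $\pi(0)\leq C\pi(k+1)$. For $k\geq4$, note that $(v+e)\Phi'(v)\leq3$, so $(v+e)^4\pi(v)$ is nondecreasing. Since $\pi$ is decreasing,
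\[
\frac{\E[\pi(nV)]}{\pi(k+1)}\leq1+(k+1+e)^4\,\E[(nV)^{-4}]
=1+\frac{(k+1+e)^4\,(n+1)n(n-1)(n-2)}{n^4\,k(k-1)(k-2)(k-3)}\leq C\,.
\]
This proves \eqref{eq:weights}. Combining it with \eqref{eq:binomial} and \eqref{eq:local}, whenever $g_n(\beta)\geq x\geq1$ we have
\begin{equation}
\label{eq:moving}
M_n\geq c\int_0^1W_n(b)\,n\pi(nb)\,\mathrm db\geq c\,\frac{n\beta}{n\beta+e}\,e^{-\Phi(n\beta)}\,\frac{e^x}x\,.
\end{equation}
This gives \eqref{eq:pathwise} if $n\beta\geq1/2$. Otherwise, put $\beta':=1/(2n)>\beta$. Then $1-\beta'+\beta'X\geq(1-\beta')(1-\beta+\beta X)$ and $(1-\beta')^n\geq1/2$, so $g_n(\beta')\geq g_n(\beta)-\ln2\geq1$. Applying \eqref{eq:moving} at $\beta'$ gives \eqref{eq:pathwise} again, because $\Phi\geq0$.

\paragraph{Expected time.}
Let $C_1$ be the constant in \eqref{eq:pathwise}. Since $H\geq2$, we can choose $C$ so that $x:=H+C\ln H$ satisfies $x\geq10$ and $x-4\ln x\geq H+C_1+\ln4$. For $j\geq0$, set
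\[
x_j:=x+4j,\qquad t_j:=e^jx^3/h,\qquad u_j:=\ln\ln(t_j\bs+e)\,.
\]
As $t_j\bs=e^jx^3/\rho$ and $3\ln x+3\leq x$, we have
\[
u_j\leq\ln\bigl(\ln(1/\rho)+j+3\ln x+2\bigr)\leq\LL(\rho)+\ln(j+x)\leq\LL(\rho)+j+\ln x\,.
\]
In particular, $1+u_j\leq2x(1+j)$, so $\Phi(t_j\bs)\leq\LL(\rho)+3j+3\ln x+\ln4$. On the other hand, $x_j-\ln x_j\geq x-\ln x+3j$. Therefore,
\[
x_j-\ln x_j-\Phi(t_j\bs)-C_1\geq A\,.
\]
By \eqref{eq:pathwise}, $\sigma(x_j)\leq t_j$ implies $\rev_\alpha\leq\sigma(x_j)$. It follows that
\[
\rev_\alpha\leq\sigma(x)+\sum_{j\geq0}\bigl(\sigma(x_{j+1})-\sigma(x_j)\bigr)\mathbf 1\{\sigma(x_j)>t_j\}\,.
\]
Given the past at time $\sigma(x_j)$, the difference $\sigma(x_{j+1})-\sigma(x_j)$ has mean at most $U(4)\leq U(x)$. Markov's inequality and Lemma~\ref{lem:kelly}(i) give
\[
\frac{\E_Q[\rev_\alpha]}{U(x)}\leq1+\sum_{j\geq0}\frac{x+4j+2}{2e^jx^3}\leq1+\frac2{x^2}\leq1+\frac1H\,.
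\]
This proves \eqref{eq:reverse-time}.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For $Q_{p,\Gamma}$, solving $D(\beta)=0$ gives
\begin{equation}
\label{eq:two-point}
\bs=\frac{p(\Gamma-1)}{\Gamma-p}\leq p,\qquad R=\Gamma\ \text{ when }X=\Gamma/p\,.
\end{equation}
Take $\Gamma=1+\delta$ and $p=(1+\delta)/M$, with $\delta\in(0,1)$ and $M\geq2$. Then $\bs=\delta/(M-1)$. The projection $P^\star$ puts mass $1/M$ at $M$ and the rest at zero, for every $\delta$. Moreover,
\[
2h=\frac{(\sqrt{1+\delta}-1)^2}M+\Bigl(1-\frac1M\Bigr)\bigl(1-\sqrt{1-\bs}\bigr)^2\,.
\]
The first term lies in $[\delta^2/(6M),\delta^2/(4M)]$, and the second is at most $\delta^2/M$. So,
\begin{equation}
\label{eq:two-point-yield}
\frac{\delta^2}{12M}\leq h\leq\frac{\delta^2}M,\qquad\frac\delta{24}\leq\rho\leq\delta\,.
\end{equation}

Let $y:=(1-\epsilon/2)(A+\ln r)$. For $\delta\in[e^{-2r},e^{-r}]$, we have $H_\alpha(Q)\leq A+\ln r+2$. Hence, for small $\alpha$, both $y\geq(1-\epsilon)H_\alpha(Q)$ and $y\geq12$. Define
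\[
m:=\lfloor r/(2\ln y)\rfloor+1,\qquad\delta_j:=e^{-r}y^{-2j}\in[e^{-2r},e^{-r}]\qquad(0\leq j<m),
\]
and let $Q_j$, $h_j$, and $\sigma_j$ correspond to $\delta_j$. By \eqref{eq:two-point-yield}, $h_j/h_{j+1}\geq y^4/12\geq y^3$. The windows $I_j:=(1/(yh_j),\,y^2/h_j]$ are therefore disjoint, and some $j$ has $\Pr_{P^\star}\{\tau\in I_j\}\leq\alpha/m$. For this $j$, we split according to whether $\tau$ falls before, inside, or after $I_j$. Parts (ii), (iii), and (i) of Lemma~\ref{lem:kelly} give, respectively, the terms in
\[
\Pr_{Q_j}\{\tau<\sigma_j(y)\}\leq\Bigl(\alpha+\sqrt{2/y}\Bigr)+\frac{e^y\alpha}m+\frac{y+2}{2y^2}\,.
\]
Since $e^y\alpha/m\leq2e^{-\epsilon y/2}\ln y$, the right side tends to zero as $\alpha\to0$, uniformly in $M$ and $r$. Lemma~\ref{lem:kelly}(iv) completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:simulation}}

\paragraph{The strategy.}
Run $T$ repeatedly, restarting it on fresh data after each rejection. This cuts the stream into blocks. At the end of block $k\geq1$, let $g$ be the log wealth function of that block alone, and put
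\[
\widehat\beta_k:=\inf\{\beta\in(0,1]:g(\beta)\leq g(\beta/2)-A\},\qquad\inf\varnothing:=1\,.
\]
This number is positive, because $g$ is continuous at zero. Move an amount $2^{-k}$ of the initial unit of cash into a new account. From the next round on, this account follows the portfolio with the uniform prior on $[0,\widehat\beta_k]$. Every account stakes a predictable fraction in $[0,1]$ of its wealth, so the total does too. Let $\tau$ be the first time the total wealth reaches $1/\alpha$.

\paragraph{Most blocks locate the oracle bet.}
Fix $Q$ with $\E_Q[T]<\infty$, since otherwise there is nothing to prove. The blocks are then i.i.d. Call block $k$ \emph{good} if $\bs\leq\widehat\beta_k\leq4A^3\bs$.

If $\widehat\beta_k<\bs$, some $\beta<\bs$ has $g(\beta)-g(\beta/2)\leq-A$. Concavity then gives $g(\bs)-g(\bs/2)\leq-A\bs/\beta\leq-A$. By \eqref{eq:numeraire} and Ville's inequality, this has probability at most $e^{-A}$.

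The upper inequality is automatic if $4A^3\bs\geq1$. Otherwise, apply Lemma~\ref{lem:large} to $T$ with $y=A$. Taking $\beta'=4A^3\bs$ and $\beta=\beta'/2$ in \eqref{eq:slope} gives $g(\beta')\leq g(\beta'/2)-2A$, and hence $\widehat\beta_k\leq\beta'$. So a block fails to be good with probability
\[
q\leq e^{-A}+1/A+\sqrt{2/A}+2e^{-A/6}\leq C/\sqrt A\,.
\]

\paragraph{Expected time.}
Let $\kappa$ be the index of the first good block. Then $\E_Q[\kappa]=1/(1-q)$. By Wald's identity, this block ends at expected time $\E_Q[T]/(1-q)$. Let $G'$ be the log wealth of the oracle bet on the later observations, which are independent of the past. By \eqref{eq:local}, once $G'\geq z\geq1$, account $\kappa$ holds at least
\[
\frac{2^{-\kappa}}{\widehat\beta_\kappa}\cdot\frac{\bs e^z}{3z}\geq\frac{2^{-\kappa}e^z}{12A^3z}\,.
\]
Take $z=x+\kappa-1$ with $x:=A+5\ln A$. For large $A$, the right side increases with $\kappa$, and it is at least $e^A$ when $\kappa=1$. Given $\kappa$, the expected further time is thus at most $U(x+\kappa-1)\leq\kappa U(x)$. Hence,
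\[
\E_Q[\tau]\leq\frac{\E_Q[T]+U(x)}{1-q},
\]
which proves \eqref{eq:simulation}. If $T$ has level $\alpha/A^6$, Proposition~\ref{prop:oracle} with $u=\ln A$ gives $\E_Q[T]\geq(1-4/\sqrt A)U(x)$. The last claim follows.\qed

\subsection{Proofs of Theorem~\ref{thm:jackpots} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:jackpots}]
Let $N_j$ be the time of the $j$th jackpot. The gaps between jackpots are i.i.d.\ geometric with mean $1/p$.

(i) Fix an integer $K\geq2$ and let $p\leq1/4$. The event $\{N_1\geq1/(2p)\}$ has probability at least $1/2$. Before $N_1$, the wealth is at most 1. On this event, at least $1/(4p)$ zeros precede the first jackpot. So, for $N_1\leq n<N_K$,
\[
W_n(\beta)\leq\varphi(\beta/p),\qquad\varphi(u):=e^{-u/4}(1+\Gamma u)^K\,.
\]
The function $\varphi$ is bounded, equals 1 at zero, and vanishes at infinity. By dominated convergence, $\int\varphi(\beta/p)\,\mathrm dF(\beta)\to F(\{0\})<1/\alpha$ as $p\downarrow0$. For small $p$, we thus have $\tau^F_\alpha\geq N_K$ on this event, and $p\,\E[\tau_\alpha^F]\geq(K-1)/2$. Since $K$ is arbitrary, the claim follows.

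(ii) For $m\geq2$, let $p_m:=(m!)^{-2}$. The windows $I_m:=(1/(mp_m),\,m/p_m]$ are disjoint. Let $D_m$ be the set of times $n$ such that $\tau$ is finite on the sequence with $\Gamma/p_m$ at position $n$ and zeros elsewhere. We claim that
\begin{equation}
\label{eq:budget}
\sum_{m\geq2}\frac{p_m}\Gamma\,|D_m\cap I_m|<\infty\,.
\end{equation}
Give each $n\in D_m\cap I_m$ the weight $q_n:=p_m/\Gamma\leq1/4$. If the sum diverged, some finite set $S$ of these times would have total weight $s\in[1/4,1/2]$. For $n\in S$, let $X_n$ equal $1/q_n$ with probability $q_n$ and zero otherwise, independently. Let all other observations be zero. Every mean is at most 1. Exactly one observation is nonzero with probability at least $s(1-s)\geq3/16>\alpha$, and then the test rejects. This contradiction proves \eqref{eq:budget}.

Under $Q_{p_m,\Gamma}$, we have $\Pr\{N_1\notin I_m\}\leq2/m$ and $\Pr\{N_1=n\}\leq p_m$. So \eqref{eq:budget} gives $\Pr\{N_1\in D_m\}\to0$. If $N_1\notin D_m$, the data before $N_2$ agree with a sequence on which the test never rejects, so $\tau\geq N_2$. Since $\E[N_2^2]\leq6/p_m^2$, the Cauchy--Schwarz inequality gives
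\[
p_m\E[\tau]\geq2-\sqrt{6\,\Pr\{N_1\in D_m\}}\longrightarrow2\,.
\]

(iii) By \eqref{eq:two-point}, $\bs\leq p$ and $h\geq\frac p2(1-\Gamma^{-1/2})^2\geq p/e$. Hence, $\LL(\rho)=0$. The oracle's wealth increases only at jackpots, so $\sigma(x)=N_J$ for some index $J$. Also, $G_{N_j}\geq j\ln\Gamma-2pN_j$. Since $\ln\Gamma\geq2x$, the event $J>j\geq1$ implies $pN_j/2>(j/8)\ln\Gamma$. The variable $pN_1$ is stochastically dominated by $p$ plus a standard exponential variable, so $\E[e^{pN_1/2}]\leq2e^{1/4}<3$. Thus, $\Pr\{J>j\}\leq(3\Gamma^{-1/8})^j$. Wald's identity gives $p\,U(x)=\E[J]\leq1/(1-3\Gamma^{-1/8})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For a fixed bounded $Q$, we have $U(x)\sim x/\ell^\star_Q$. Proposition~\ref{prop:oracle} with $u=\sqrt A$ then shows that every efficiency is at least 1.

The test \eqref{eq:combined} has level $\alpha$ by a union bound. Note that $H_\alpha(Q)=A+\min\{\LL(\bs),\LL(\rho)\}$. For each $\epsilon>0$, Theorems~\ref{thm:prior} and~\ref{thm:reverse} therefore give $\E_Q[\tau^\circ_\alpha]\leq(1+o(1))U((1+\epsilon)H_\alpha(Q))$, uniformly in $Q$. This proves (i). Taking $T=\tau^\circ_\alpha$ in \eqref{eq:simulation} gives a family of betting tests with efficiency at most 2.

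For the remaining lower bounds, fix $\alpha\leq1/8$ and $\epsilon>0$. Apply Theorem~\ref{thm:jackpots}(iii) with $x=(1+\epsilon)A$ and a large $\Gamma$, so that $H_\alpha(Q_{p,\Gamma})=A$. By part (i) of that theorem, the supremum in the definition of efficiency is infinite for every portfolio test. By part (ii), it is at least $2(1-3\Gamma^{-1/8})$ for every test that is valid for independent e-values. Let $\Gamma\to\infty$.
\end{proof}

\section{Proofs of Section~\ref{sec:cs}}
\label{app:cs}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
The sum defining $L_n$ is continuous and nonincreasing in $m$, and it tends to $\pi(1)<1$ as $m\to\infty$. So the first time that $L_n\geq m$ is $\rev_\alpha$ for the data $X_i/m$. Taking $m=\mu$ proves coverage when $0<\mu<\infty$. If $\mu=0$, then $L_n=0$ almost surely, and the case $\mu=\infty$ is trivial.

For the second claim, take $m=\mu/(1+\delta)$. The data $X_i/m$ have law $Q=Q_{p,1+\delta}$, and $M:=(1+\delta)/p\geq2$. By \eqref{eq:two-point-yield}, $\LL(\rho)\leq\LL(\delta)+C$. Since $R\leq2$, Wald's identity gives $U(x)\leq(x+\ln2)/\ell^\star_Q$. Writing $p_0:=p/(1+\delta)$, we also have
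\[
\ell^\star_Q=p\ln\frac p{p_0}+(1-p)\ln\frac{1-p}{1-p_0}\geq p\ln(1+\delta)+p_0-p=p\Bigl(\ln(1+\delta)-\frac\delta{1+\delta}\Bigr)\,.
\]
Wald's identity gives $\E[N]=p\,\E_Q[\rev_\alpha]$, and \eqref{eq:reverse-time} yields the bound. For a portfolio test, the same reduction gives $\E[N]=p\,\E_Q[\tau_\alpha^F]$, which diverges by Theorem~\ref{thm:jackpots}(i).
\end{proof}

\end{document}
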